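\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Sharp Generalization Rates for In-Context Operator Learning\\ on the Space of Probability Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
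\maketitle

\begin{abstract}
We study the nonparametric model of Cole, Wang, Chen, Lu and Lai for learning optimal transport maps in context. The data are $N$ tasks from an $m$-dimensional family of pairs of measures on $\R^d$, each with a prompt of size $s$ and $n$ further samples. We determine the worst-case excess risk of empirical risk minimization over Lipschitz predictors. For $m\ge3$, $d\ge7$, $s\ge m$ and $N\le e^{s^2}$, it has order
\[
N^{-1/m}+(Nn)^{-1/(m+d)}+s^{-1/d}N^{-1/(2sd)}.
\]
We also obtain matching bounds in all other dimensions, with a logarithmic gap only when $m=2$ or $m+d=2$. We then show that the last term is specific to empirical risk minimization. A minimum-distance rule avoids it and can need exponentially fewer tasks. For $m\ge2$, $d\ge3$ and each fixed $s\ge m$, this rule is minimax optimal in $(N,n)$ up to logarithms.
\end{abstract}

\noindent\textbf{Keywords:} Optimal Transport; In-Context Operator Learning; Quantization; Minimax Rates.

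\section{Introduction}

An optimal transport (OT) map is usually estimated for one pair of measures at a time. In-context learning (ICL) offers an alternative. One model is trained on many pairs, and it then receives samples from a new pair as a prompt and returns a transport map without further training. The basic statistical question is how the error depends on the number $N$ of training tasks, the number $n$ of samples per task, and the prompt size $s$.

Cole, Wang, Chen, Lu and Lai \cite{cole} studied this question for tasks on an $m$-dimensional manifold of pairs of measures on $\R^d$, and for an arbitrary class of bounded Lipschitz predictors. Their main nonparametric result \cite[Theorem 1]{cole} bounds the expected excess risk of empirical risk minimization (ERM) by a constant times
\begin{equation}\label{eq:old}
N^{-\frac1{4\max\{d,m\}}}+N^{-\frac14}n^{\frac{d+1}3}+N^{\frac1{8\max\{d,m\}}}s^{-\frac12}+n^{-\frac1{\max\{d,6\}}}+s^{-\frac1{\max\{d,6\}}}.
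\end{equation}
This expression diverges if $N$ alone or $n$ alone tends to infinity. It gives no convergence when the prompt size is fixed, which is the few-shot regime. In this paper we find the correct rate for ERM, and then improve on ERM itself.

\paragraph{Summary of main results}
\begin{itemize}
\item We replace \eqref{eq:old} by a bound that tends to zero as $N\to\infty$ for all fixed $n\ge2$ and $s\ge1$ (Theorem \ref{thm:upper}). For $m\ge3$ and $d\ge7$, accuracy $\eps$ is reached with $N\asymp\eps^{-m}$ and $n,s\asymp\eps^{-d}$. The bound \eqref{eq:old} requires $n$ and $s$ at least this large, and $N\gtrsim\eps^{-4m}+\eps^{-4-4d(d+1)/3}$.
\item We prove a matching lower bound for ERM, with tasks uniformly distributed on a flat manifold (Theorem \ref{thm:lower}). It includes the exact effect of heavy tails when $d\le6$.
\item We construct a learning rule whose error decays polynomially in $N$, uniformly in $n$ and $s$ (Theorem \ref{thm:md}). For $m\ge2$, $d\ge3$ and fixed $s\ge m$, no rule improves on it by more than logarithmic factors (Theorem \ref{thm:minimax}).
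\end{itemize}

\subsection{Related work}

\paragraph{In-context learning with Lipschitz predictors.}
The model and the objective are those of \cite{cole}, which builds on Huang and Lai \cite{huang}. Mroueh \cite{mroueh} introduced the analysis of ICL through Wasserstein regularity and the intrinsic dimension of the task distribution. The closest later result that we know is due to Liu et al.\ \cite{liu}. For supervised ICL on a compact $d$-dimensional domain, with contexts formed from the $n$ examples of a task, they obtain a rate $N^{-1/m'}+n^{-1/d}$, where $m'>2$ bounds the task dimension. Their argument, like the transport-cost estimate in \cite{cole}, compares each empirical measure with its population counterpart. This leaves an error that does not decrease with $N$. We instead pool the samples of nearby tasks and quantize the law of the prompt. Bounds for particular transformer classes in supervised ICL appear in \cite{wakayama,shi}.

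\paragraph{Statistical aspects of optimal transport.}
Minimax estimation of a single smooth OT map is studied in \cite{hutter}, and the Monge problem with a kernel penalty in \cite{saito}. Multiscale bounds for empirical measures go back to Dudley \cite{dudley}; see also \cite{boissard,weed}. We use this method, together with the dyadic treatment of tails from \cite{dereich,fournier}. The new estimate that we need, Lemma \ref{lem:prompt}, describes how well a finite list of measures can approximate a \emph{random empirical measure}.

\paragraph{Empirical processes and minimum-distance estimation.}
Separating the errors between and within tasks is standard in multitask learning \cite{mpr}. We treat the kernel term by Hoeffding's representation of $U$-statistics \cite{hoeffding}, as in \cite{clemencon}, and by Maurer's contraction inequality \cite{maurer}. The rule in Theorem \ref{thm:md} is a multiscale version of the method of Yatracos \cite{yatracos}. Our lower bounds use the classical relation between small-ball probabilities and quantization \cite{dudley,graf}, and the unseen-bits argument of statistical learning \cite{dgl}.

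\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $e_1$ for the first basis vector, and $W_2$ for the quadratic Wasserstein distance on $\mathcal P_2(\R^d)$. Pairs of measures carry the metric
\[
W\big((\rho_0,\rho_1),(\rho_0',\rho_1')\big)=W_2(\rho_0,\rho_0')+W_2(\rho_1,\rho_1').
\]
All other products also carry the sum metric, and $\dist$ denotes the distance to a point or a set. The class $\BL$ consists of the $1$-Lipschitz functions bounded by $1$ on the space under discussion. The dyadic shells are $S_0=\{|x|\le1\}$ and $S_l=\{2^{l-1}<|x|\le2^l\}$ for $l\ge1$. The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $d,m,\lambda$ and the constants in Assumptions \ref{ass:task}--\ref{ass:kernel}. They never depend on $N$, $n$ or $s$.

\subsection{Organization}
Section \ref{sec:setup} defines the problem and Section \ref{sec:results} states the results. Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:md} prove the upper bound for ERM, the two lower bounds, and the bound for the minimum-distance rule. Section \ref{sec:conclusion} lists what remains open. The technical lemmas are proved in Appendices \ref{app:upper} and \ref{app:md}.

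\section{Problem setup}\label{sec:setup}

A task is a pair $\tau=(\rho_0,\rho_1)$ drawn from a distribution $\mu$ on a set $\M\subset\mathcal P_2(\R^d)^2$.

\begin{assum}[Low-dimensional task set]\label{ass:task}
There are an integer $m\ge1$ and a constant $A$ such that, for every $0<\eps\le1$, the set $\M$ is covered by at most $A\eps^{-m}$ balls of radius $\eps$ with centers in $\M$.
\end{assum}

The compact Riemannian submanifolds of \cite{cole} satisfy this assumption with $m=d_\M$. We do not require $\mu$ to be uniform.

The prompt $\hat\tau=(\hat\rho_0,\hat\rho_1)$ consists of the empirical measures of $s$ samples from each marginal. A predictor $\G$ maps a prompt and a query $x\in\R^d$ to a point $\G(\hat\tau;x)\in\R^d$. Fix $\lambda\ge0$ and a positive definite kernel $k$, and put $\mathrm{MMD}^2(p,q)=\iint k\,d(p-q)\,d(p-q)$. The population risk is
\[
\cR(\G)=\E_{\tau,\hat\tau}\Big[\int|\G(\hat\tau;x)-x|^2\rho_0(dx)+\lambda\,\mathrm{MMD}^2\big(\G(\hat\tau;\cdot)_\#\rho_0,\rho_1\big)\Big].
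\]
The expectation covers the task and the one prompt drawn with it, as in the proofs of \cite{cole}.

For training we draw $\tau^1,\dots,\tau^N$ independently from $\mu$. Task $i$ comes with a prompt $\hat\tau^i$ and with samples $x^i_j\sim\rho_0^i$ and $y^i_j\sim\rho_1^i$, $1\le j\le n$. All points are independent given the tasks, and $\Lambda$ denotes the list of all sampled points. With $u^i_j=\G(\hat\tau^i;x^i_j)$, the empirical risk is
\[
\cR_\Lambda(\G)=\frac1N\sum_{i=1}^N\Big[\frac1n\sum_j|u^i_j-x^i_j|^2+\frac{\lambda}{n(n-1)}\sum_{j\ne j'}\big(k(u^i_j,u^i_{j'})+k(y^i_j,y^i_{j'})-2k(u^i_j,y^i_{j'})\big)\Big].
\]
Let $\G^*_\Lambda$ be a measurable minimizer of $\cR_\Lambda$ over a class $\F$. We study the excess risk
\[
\cE(\G)=\cR(\G)-\inf_{\G'\in\F}\cR(\G').
\]
The quantity bounded by \eqref{eq:old} is $\E\,\cE(\G^*_\Lambda)$. Throughout, $N,s\ge1$ and $n\ge2$.

\section{Main results}\label{sec:results}

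\subsection{Generalization error of empirical risk minimization}

The next two assumptions are those of \cite{cole}.

\begin{assum}\label{ass:class}
Every $\G\in\F$ is bounded by $M_\F>0$ and is $L_\F$-Lipschitz on $\mathcal P_2(\R^d)^2\times\R^d$, where $L_\F>0$.
\end{assum}

\begin{assum}\label{ass:moment}
Both marginals $\rho$ of every task in $\M$ satisfy $\int|x|^3\rho(dx)\le\widetilde M$.
\end{assum}

\begin{assum}\label{ass:kernel}
The kernel is bounded, and $|k(u,v)-k(u',v')|\le L_k(|u-u'|+|v-v'|)$.
\end{assum}

Assumption \ref{ass:kernel} covers the Gaussian, Laplace and inverse multiquadric kernels. We do not need $k$ to be characteristic. The Lipschitz condition is used in the proof of \cite[Theorem 1]{cole}, although it is not in the statement. Remark \ref{rmk:kernel} shows that it cannot simply be dropped.

For $v\ge1$ define
\[
\kappa_d(v)=\begin{cases}v^{1/d-1/6},&d\le5,\\ (\log ev)^{1/6},&d=6,\\ 1,&d\ge7,\end{cases}
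\qquad\text{and put}\qquad
t_*=\log\big(e+Ns^{-m/6}\min\{1,ns^{-d/6}\}\big).
\]

\begin{thm}[Upper bound for ERM]\label{thm:upper}
Under Assumptions \ref{ass:task}--\ref{ass:kernel},
\begin{equation}\label{eq:upper}
\E\,\cE(\G^*_\Lambda)\lesssim N^{-\frac1{\max\{m,2\}}}+(Nn)^{-\frac1{m+d}}+s^{-\frac1d}\,N^{-\frac1{2sd+m+d}}\,\kappa_d(1+s/t_*).
\end{equation}
If $m=2$, the first term is multiplied by $\log(eN)$. If $m=d=1$, the second is multiplied by $\log^2(eNn)$.
\end{thm}

The three terms account for unseen tasks, unseen queries and unseen prompts. The first two are $O(N^{-1/(4\max\{d,m\})})$, and for $d\ne6$ the third is $O(s^{-1/\max\{d,6\}})$. Thus for $d\ne6$, the bound \eqref{eq:upper} implies \eqref{eq:old} for all $N,n,s$, even after the three middle terms of \eqref{eq:old} are deleted. The logarithm at $d=6$ is necessary, by the next theorem.

\begin{thm}[Lower bound for ERM]\label{thm:lower}
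Let $k$ satisfy Assumption \ref{ass:kernel}, and let $A$ and $\widetilde M$ exceed a constant depending on $d,m,\lambda L_k$. For all $N$, $n$ and $s\ge m$, there are a set $\M$ isometric to a cube in $\R^m$ and a class $\F$, satisfying Assumptions \ref{ass:task}--\ref{ass:moment}, with the following property. If $\mu$ is uniform on $\M$, then empirical minimizers exist, and every choice of them satisfies
\begin{equation}\label{eq:lower}
\E\,\cE(\G^*_\Lambda)\gtrsim N^{-\frac1{\max\{m,2\}}}+(Nn)^{-\frac1{m+d}}+s^{-\frac1d}\,N^{-\frac1{2sd}}\,\kappa_d(1+s/t_*).
\end{equation}
If $m\ge2$, the class $\F$ can be taken convex.
\end{thm}

The last terms of \eqref{eq:upper} and \eqref{eq:lower} differ by a factor of at most $\exp\big((m+d)\log N/(4s^2d^2)\big)$. So for $s\ge m$ and $N\le e^{s^2}$, the two theorems determine the worst-case error of ERM up to a constant, apart from the logarithms when $m=2$ or $m=d=1$. They also show that \eqref{eq:old} omits a logarithm at $d=6$. Indeed, for $m\le6$, $n=s$ and $N=s^{10}$, it has order $s^{-1/6}$, while \eqref{eq:lower} has order $(\log s/s)^{1/6}$.

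\begin{rmk}[Regularity of the kernel]\label{rmk:kernel}
Take $d=m=\lambda=1$ and $k(u,v)=\sum_{j\ge1}j^{-2}\exp(-4^j(u-v)^2)$. This kernel is bounded, continuous and characteristic, and its RKHS functions vanish at infinity. Also $k(0,0)-k(0,h)\gtrsim1/\log(e/h)$ for $0<h\le1$. Let $\tau=(\delta_{-\theta},\delta_0)$ with $\theta$ uniform on $[0,1]$. A predicted value $g\ge0$ has population and empirical loss $(g+\theta)^2+2(k(0,0)-k(0,g))$, which is strictly increasing in $g$.

Let $\F$ consist of the constants in $(0,1]$ and the functions $\min\{1,\dist(\hat\tau,\cS)\}$ with $1\le|\cS|\le N$. An empirical minimizer vanishes on the training prompts, so it is of the second kind. It is therefore at least $1/(4N)$ on half of the tasks. Its excess risk is $\gtrsim1/\log(eN)$ for all $n$ and $s$, and no polynomial rate holds.
\end{rmk}

\subsection{Generalization error of a minimum-distance rule}

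A \emph{learning rule} is a measurable map from the data $\Lambda$ to $\F$. It may depend on $\F$, $k$, $\lambda$ and the constants in the assumptions, but not on $\M$ or $\mu$.

\begin{thm}[Removing the prompt term]\label{thm:md}
Let $\bar d=\max\{d,3\}$. There is a learning rule $\widehat\G$ such that, under Assumptions \ref{ass:task}--\ref{ass:kernel},
\[
\E\,\cE(\widehat\G)\lesssim\log^2(eN)\Big[N^{-\frac1{\max\{m,2\}}}+\big(N(1+n/s)\big)^{-\frac1{m+\bar d}}\Big].
\]
\end{thm}

\begin{thm}[Minimax lower bound]\label{thm:minimax}
Let $k,A,\widetilde M$ be as in Theorem \ref{thm:lower}. For all $N$, $n$ and $s\ge m$, there is a class $\F$ satisfying Assumption \ref{ass:class} with the following property. For every learning rule $\widehat\G$, some $(\M,\mu)$ satisfying Assumptions \ref{ass:task} and \ref{ass:moment} gives
\[
\E\,\cE(\widehat\G)\gtrsim N^{-\frac1m}+\big(N(n+s)\big)^{-\frac1{m+d}}.
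\]
\end{thm}

For $m\ge2$, $d\ge3$ and fixed $s\ge m$, the minimax rate under our assumptions is therefore $N^{-1/m}+(Nn)^{-1/(m+d)}$ up to logarithms. Moreover, Theorem \ref{thm:md} reaches accuracy $\eps$ with $\eps^{-(m+\bar d)}$ tasks, up to logarithms, whatever $n$ and $s$ are. By Theorem \ref{thm:lower}, a worst-case guarantee for ERM needs $N\ge(c\,s^{-1/d}/\eps)^{2sd}$ for every $n$. For $s=\lfloor(c/(2\eps))^d\rfloor$ this is exponential in $\eps^{-d}$.

\section{Proof for the upper bound}\label{sec:upper}

The main ingredient is the following bound on the quantization error of a prompt.

\begin{lem}[Quantization of an empirical measure]\label{lem:prompt}
Suppose $\int|x|^3d\rho\le\widetilde M$, and let $\hat\rho$ be the empirical measure of $s$ independent samples from $\rho$. For every $u\ge0$ there is a deterministic set $\cC\subset\mathcal P_2(\R^d)$ with $|\cC|\le Ce^u$ and
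\[
\big(\E\dist(\hat\rho,\cC)^2\big)^{1/2}\lesssim s^{-1/d}\,\kappa_d\Big(1+\frac s{1+u}\Big)\,e^{-u/(sd)}.
\]
\end{lem}

For $D\in\{m,m+d\}$ and $K>0$, put
\[
\Psi_D(K)=s^{-1/d}K^{-\frac1{2sd+D}}\,\kappa_d\Big(1+\frac{s}{\log(e+Ks^{-D/6})}\Big),\qquad q_D(K)=K^{-1/D}+\Psi_D(K).
\]
For $a,b,v\ge1$ and $X>0$ we have $\kappa_d(ab)\le a\kappa_d(b)$ and $\log(e+X)\le(1+\log v)\log(e+X/v)$. Hence
\begin{equation}\label{eq:regular}
\Psi_D(K/v)\le v^{\frac1{2d+1}}(1+\log v)\,\Psi_D(K)\lesssim v^{\alpha}\,\Psi_D(K),\qquad \alpha=\frac2{4d+1}.
\end{equation}
Note that $\alpha\le2/5$ and $(d+3)\alpha\le8/5$. Write $\varrho=\min\{2,\dist\}$.

\begin{lem}[Joint quantization]\label{lem:joint}
Let $K,R\ge1$.
\begin{enumerate}
\item[(i)] There is $\cC\subset\M\times\mathcal P_2(\R^d)^2$ with $1\le|\cC|\le K$ such that $\E[\varrho((\tau,\hat\tau),\cC)^2\mid\tau]\lesssim q_m(K)^2$ for all $\tau\in\M$.
\item[(ii)] There is $\cC\subset\mathcal P_2(\R^d)^2\times\R^d$ with $1\le|\cC|\le K$ such that $\E[\varrho((\hat\tau,x),\cC)^2\mid\tau]\lesssim q_{m+d}(K/R^d)^2$ for all $\tau\in\M$ and $|x|\le R$.
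\end{enumerate}
\end{lem}

\begin{lem}[Chaining]\label{lem:chain}
Let $z_1,\dots,z_P$ be points of a metric space, let $w_i\ge0$, and let $\zeta_i$ be independent uniform signs. Let $\cC_0,\dots,\cC_J$ be subsets with $1\le|\cC_j|\le16^j$, and put $\delta_{ij}=\varrho(z_i,\cC_j)$. Then
\[
\E\sup_{f\in\BL}\sum_i\zeta_iw_if(z_i)\le\Big(\sum_iw_i^2\Big)^{1/2}+8\sum_{j=0}^J4^j\Big(\sum_iw_i^2\delta_{ij}^2\Big)^{1/2}+\sum_iw_i\delta_{iJ}.
\]
\end{lem}

These lemmas are proved in Appendix \ref{app:upper}. By Assumption \ref{ass:class} and separability, the suprema over $\F$ below can be restricted to a countable subset.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Call $\omega=(\hat\tau,x,x',y)$ an \emph{episode}. Given $\tau$, its entries are independent, with $x,x'\sim\rho_0$ and $y\sim\rho_1$. Dropping the terms of the loss that do not depend on $\G$ leaves
\[
\ell_\G(\omega)=|\G(\hat\tau;x)|^2-2\langle\G(\hat\tau;x),x\rangle+\lambda k\big(\G(\hat\tau;x),\G(\hat\tau;x')\big)-2\lambda k\big(\G(\hat\tau;x),y\big).
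\]
Assumptions \ref{ass:class} and \ref{ass:kernel} give $|\ell_\G(\omega)|\lesssim1+|x|$ and
\begin{equation}\label{eq:lip}
|\ell_\G(\omega_1)-\ell_\G(\omega_2)|\lesssim(1+|x_1|)\dist(\omega_1,\omega_2),
\end{equation}
where $x_1$ is the first query of $\omega_1$. Put
\[
r_\G(\tau,\hat\tau)=\iiint\ell_\G(\hat\tau,x,x',y)\,\rho_0(dx)\rho_0(dx')\rho_1(dy),\qquad
U^i_\G=\frac1{n(n-1)}\sum_{j\ne j'}\ell_\G(\hat\tau^i,x^i_j,x^i_{j'},y^i_{j'}).
\]
Up to terms independent of $\G$, we have $\cR(\G)=\E r_\G$ and $\cR_\Lambda(\G)=\frac1N\sum_iU^i_\G$. Also $\E U^i_\G=\E r_\G$. Comparing $\G_\Lambda^*$ with an arbitrary fixed element of $\F$ gives $\E\,\cE(\G^*_\Lambda)\le\Delta_1+\Delta_2$, where
\[
\Delta_1=\E\sup_\G\Big(\E r_\G-\frac1N\sum_ir_\G(\tau^i,\hat\tau^i)\Big),\qquad
\Delta_2=\E\sup_\G\frac1N\sum_i\big(r_\G(\tau^i,\hat\tau^i)-U^i_\G\big).
\]

\medskip\noindent\textbf{I: The error between tasks.}
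By \eqref{eq:lip}, optimal couplings and the Cauchy--Schwarz inequality, $r_\G/C\in\BL$ on $\M\times\mathcal P_2(\R^d)^2$. We symmetrize and apply Lemma \ref{lem:chain} with $w_i=1$, $J=\lfloor\log_{16}N\rfloor$ and the sets of Lemma \ref{lem:joint}(i). Jensen's inequality and \eqref{eq:regular} give
\begin{equation}\label{eq:between}
\Delta_1\lesssim N^{-1/2}+\sum_{j=0}^J\Big(\frac{16^j}N\Big)^{1/2}q_m(16^j)\lesssim N^{-1/\max\{m,2\}}+\Psi_m(N),
\end{equation}
with a factor $\log(eN)$ on the first term if $m=2$.

\medskip\noindent\textbf{II: The error within tasks.}
The statistic $U^i_\G$ is the average, over permutations $\pi$ of $\{1,\dots,n\}$, of
\[
\frac1{\lfloor n/2\rfloor}\sum_{j=1}^{\lfloor n/2\rfloor}\ell_\G\big(\hat\tau^i,x^i_{\pi(2j-1)},x^i_{\pi(2j)},y^i_{\pi(2j)}\big).
\]
By Jensen's inequality we may keep only the identity permutation. This gives $P=N\lfloor n/2\rfloor$ episodes, which we relabel $\omega_i=(\hat\tau_i,x_i,x_i',y_i)$. They are independent given the tasks and prompts. Conditional symmetrization yields $\Delta_2\le\frac2P\E\sup_\G\sum_i\zeta_i\ell_\G(\omega_i)$.

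Maurer's inequality \cite{maurer} states that if $\psi_i(\G)-\psi_i(\G')\le|\phi_i(\G)-\phi_i(\G')|$ for real-valued $\psi_i$ and vector-valued $\phi_i$, then
\[
\E\sup_\G\sum_i\zeta_i\psi_i(\G)\le\sqrt2\,\E\sup_\G\sum_{i,b}\zeta_{ib}\,\phi_i(\G)_b
\]
for independent uniform signs $\zeta_{ib}$. We take $\psi_i(\G)=\ell_\G(\omega_i)$ and
\[
\phi_i(\G)=C\big((1+|x_i|)\G(\hat\tau_i;x_i),\ (1+|x_i'|)\G(\hat\tau_i;x_i')\big).
\]
Separating the $2d$ coordinates, and then the shells, gives
\[
\Delta_2\lesssim\sum_{l\ge0}\Gamma_l,\qquad
\Gamma_l=\frac1P\,\E\sup_{f\in\BL}\sum_i\zeta_i(1+|x_i|)\mathbf 1\{x_i\in S_l\}f(\hat\tau_i,x_i).
\]
Put $R=2^l$. For every task $\rho_0(S_l)\lesssim R^{-3}$, so $\Gamma_l\lesssim R^{-2}$. The shells with $R^3>P$ therefore contribute $O(P^{-2/3})$.

For $R^3\le P$, apply Lemma \ref{lem:chain} with $w_i=(1+|x_i|)\mathbf 1\{x_i\in S_l\}$, $J=\lfloor\log_{16}(P/R^3)\rfloor$ and the sets of Lemma \ref{lem:joint}(ii). Write $D=m+d$. The query and the prompt are independent given the task, so
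\[
\E w_i^2\lesssim R^{-1},\qquad \E w_i^2\delta_{ij}^2\lesssim R^{-1}q_D(16^j/R^d)^2,\qquad \E w_i\delta_{iJ}\lesssim R^{-2}q_D(16^J/R^d).
\]
With $v_j=P/(16^jR^3)\ge1$, and using $v_J<16$, we obtain
\[
\Gamma_l\lesssim(RP)^{-1/2}+R^{-2}\sum_{j=0}^Jv_j^{-1/2}\,q_D\Big(\frac{P}{v_jR^{d+3}}\Big).
\]
By \eqref{eq:regular}, the part $\Psi_D$ of $q_D$ contributes $O(R^{-2/5}\Psi_D(P))$. If $D\ge3$, then $(d+3)/D\le5/3$, and the other part contributes $O(R^{-1/3}P^{-1/D})$. If $D=2$, that part contributes $O(P^{-1/2}\log(eP))$ for each of $O(\log(eP))$ shells. We sum over $l$ and use $Nn/3\le P\le Nn$ to get
\begin{equation}\label{eq:within}
\Delta_2\lesssim(Nn)^{-1/(m+d)}+\Psi_{m+d}(Nn),
\end{equation}
with a factor $\log^2(eNn)$ on the first term if $m=d=1$.

Both $\Psi_m(N)$ and $\Psi_{m+d}(Nn)$ are at most the last term of \eqref{eq:upper}. So \eqref{eq:between} and \eqref{eq:within} prove the theorem.
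\end{proof}

\section{Proof for the lower bounds}\label{sec:lower}

Put $a=\min\{1,M_\F,L_\F\}$ and $b_0=1+2\lambda L_k$. In this section every source measure is supported in $\{\langle x,e_1\rangle\le-b_0\}$. Every predictor has the form $ge_1$ with $0\le g\le a$, and we write $\cR(g)$ for its risk.

Let $g\ge\bar g\ge0$, and let $\delta,\delta'$ be the values of $g-\bar g$ at $(\hat\tau,x)$ and $(\hat\tau,x')$. Then
\[
\ell_{ge_1}-\ell_{\bar ge_1}\ge2b_0\delta-\lambda L_k(3\delta+\delta').
\]
Averaging gives
\begin{equation}\label{eq:mono}
\cR(g)-\cR(\bar g)\ge2\,\E(g-\bar g)(\hat\tau,x),\qquad
U^i_{ge_1}-U^i_{\bar ge_1}\ge\frac2n\sum_j(g-\bar g)(\hat\tau^i,x^i_j).
\end{equation}
In the other direction, a constant $v\in[0,a]$ satisfies $\cR(v)-\cR(0)\le C_2v$, where $C_2=1+2\widetilde M^{1/3}+4\lambda L_k$.

\begin{lem}[Reduction to small balls]\label{lem:reduction}
Let $(Z,P)$ be either $(\hat\tau,N)$ or $((\hat\tau,x),Nn)$. Let $0<h\le1$, and suppose that a set $E$ satisfies $\Pb(Z\in E)\ge c_1>0$ and
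\[
\Pb\big(Z\in E,\ \dist(Z,z)\le h\big)\le\frac{c_1}{2P}\qquad\text{for all }z\in E.
\]
Then there is a convex class $\F$ satisfying Assumption \ref{ass:class} for which empirical minimizers exist and all have excess risk at least $ac_1h/4$.
\end{lem}

\begin{proof}
For $1\le|\cS|\le P$ let $g_\cS=a\min\{1,\dist(\cdot,\cS)\}$, a function of $Z$. A ball of radius $h/2$ that meets $E$ lies in a ball of radius $h$ centered in $E$. So $\Pb(\dist(Z,\cS)>h/2)\ge c_1/2$, and $\E g_\cS\ge\eta:=ac_1h/4$.

Let $\F$ be the convex hull of all $g_\cS$ and the constant $v=\eta/C_2$. By \eqref{eq:mono}, $\cR_\Lambda(g)\ge\cR_\Lambda(0)$ on $\F$, with equality exactly when $g$ vanishes at the $P$ training values of $Z$. One of the $g_\cS$ does so. Hence every empirical minimizer $g$ vanishes there, and gives weight zero to $v$. It follows that $\cR(g)-\cR(0)\ge2\eta$, whereas $\cR(v)-\cR(0)\le\eta$.
\end{proof}

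\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to give one example for each term of \eqref{eq:lower}. The tasks are $(\rho_0,\rho_1^\theta)$, where $\theta$ is uniform on $[0,1]^m$, the fixed source $\rho_0$ has density at most $1$, and
\[
\rho_1^\theta=\frac1m\sum_{i=1}^m\mathrm{Unif}\big([0,1]^d+(4i+\theta_i)e_1\big).
\]
Translating the $m$ pieces is monotone in the first coordinate and fixes the others, so it is optimal. Thus $W_2(\rho_1^\theta,\rho_1^{\theta'})=|\theta-\theta'|/\sqrt m$, and $\M$ is isometric to a cube. Put $Q_l=-b_0e_1-4^l[1,2]^d$ for $l\ge0$. Except in Step III, $\rho_0=\mathrm{Unif}(Q_0)$.

Let $\hat w_i$ be the mass that $\hat\rho_1$ gives to piece $i$, and let $E_1=\{\min_i\hat w_i\ge1/(2m)\}$. Its probability is positive for each $s\ge m$ and tends to $1$ as $s\to\infty$. So $\Pb(E_1)\gtrsim1$. The statistic
\[
T_i(\nu)=\int\big(2-|\langle y,e_1\rangle-4i-2|\big)_+\,\nu(dy)
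\]
is $1$-Lipschitz for $W_2$. Moreover $T_i(\hat\rho_1)=\hat w_i\theta_i+\xi_i$, where $(\hat w,\xi)$ is independent of $\theta$. Conditioning on $(\hat w,\xi)$ shows that $\Pb(E_1,\,W_2(\hat\rho_1,\nu)\le h)\le(4mh)^m$ for every $\nu$.

Let $(Z,P,D)$ be $(\hat\tau,N,m)$ or $((\hat\tau,x),Nn,m+d)$. Since $\hat\rho_0$, $\hat\rho_1$ and $x$ are independent, every $z$ with first entry $\nu_0$ satisfies
\begin{equation}\label{eq:ball}
\Pb\big(E_1,\ \dist(Z,z)\le h\big)\lesssim h^D\,\Pb\big(W_2(\hat\rho_0,\nu_0)\le h\big).
\end{equation}

\medskip\noindent\textbf{I: Tasks and queries.}
By \eqref{eq:ball}, Lemma \ref{lem:reduction} applies with $E=E_1$ and $h=cP^{-1/D}$. This gives the lower bounds $N^{-1/m}$ and $(Nn)^{-1/(m+d)}$.

\medskip\noindent\textbf{II: Prompts.}
Let $\rho$ have density at most $1$, and let $\nu$ have at most $s$ atoms. For $\hat\rho=\frac1s\sum_j\delta_{X_j}$,
\begin{equation}\label{eq:support}
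W_2^2(\hat\rho,\nu)\ge\frac1s\sum_j\dist(X_j,\operatorname{supp}\nu)^2 .
\end{equation}
Markov's inequality then gives
\[
\Pb(W_2(\hat\rho,\nu)\le h)\le e^s\big(\E e^{-\dist(X_1,\operatorname{supp}\nu)^2/h^2}\big)^s\le(e\pi^{d/2}sh^d)^s.
\]
Apply this to both marginals, conditionally on $\theta$. A ball of radius $h$ around any prompt has probability at most $(e\pi^{d/2}sh^d)^{2s}$. Lemma \ref{lem:reduction}, with $Z=\hat\tau$ and $E$ the set of all prompts, gives the lower bound $s^{-1/d}N^{-1/(2sd)}$. This proves the last term of \eqref{eq:lower} if $d\ge7$ or $s<1024t_*$.

\medskip\noindent\textbf{III: Heavy tails.}
Let $d\le6$ and $s\ge1024t$, where $t=t_*$. Choose the triple $(Z,P,D)$ for which $t=\log(e+Ps^{-D/6})$. We select a set $I$ of $J$ positive integers.
\begin{itemize}
\item If $d\le5$, let $J=1$ and $I=\{l\}$, where $l$ is largest with $64^l\le s/(16t)$.
\item If $d=6$, let $I=\{1,\dots,J\}$, where $J$ is largest with $J^264^J\le s/(16t)$. Then $J\asymp\log(es/t)$.
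\end{itemize}
Let $\rho_0$ spread mass $p_l=64^{-l}/J$ uniformly on $Q_l$ for $l\in I$, and the remaining mass uniformly on $Q_0$. Its third moment is bounded in terms of $d$ and $b_0$, and $sp_l\ge16Jt$ for $l\in I$.

Let $E_0$ be the set of $s$-point empirical measures on $\operatorname{supp}\rho_0$ with at most $2sp_l$ points in $Q_l$ for each $l\in I$. By Chebyshev's inequality, $\Pb(\hat\rho_0\notin E_0)\le\sum_{l\in I}(sp_l)^{-1}\le1/16$.

Fix $\nu_0\in E_0$ and put $r_l=\frac12 4^l(4sp_l)^{-1/d}$. The balls of radius $r_l$ around the atoms of $\nu_0$ in $Q_l$ cover at most half of $Q_l$. All other atoms are at distance at least $4^l/2\ge r_l$ from $Q_l$. So each sample has probability at least $p_l/2$ of falling in $Q_l$ at distance at least $r_l$ from $\operatorname{supp}\nu_0$. By the Chernoff bound, at least $sp_l/4$ samples do so, except with probability $e^{-sp_l/16}$. Now \eqref{eq:support} gives
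\[
\Pb\big(W_2(\hat\rho_0,\nu_0)<h_0\big)\le Je^{-Jt},\qquad
h_0^2:=\frac14\sum_{l\in I}p_lr_l^2\asymp\begin{cases}(t/s)^{1/3}t^{-2/d},&d\le5,\\ (J/s)^{1/3},&d=6.\end{cases}
\]
In both cases $h_0\asymp s^{-1/d}\kappa_d(1+s/t)$ and $h_0\lesssim(J/s)^{1/6}\le1$. Take $h=ch_0$ with $c<1$. Since $Ps^{-D/6}\le e^t$ and $t\ge1$, the right side of \eqref{eq:ball} is at most
\[
Cc^D\,P^{-1}J^{1+D/6}e^{-(J-1)t}\le C'c^DP^{-1}.
\]
For small $c$, Lemma \ref{lem:reduction} applies with $E=E_1\cap\{\hat\rho_0\in E_0\}$. This proves the last term of \eqref{eq:lower} in the remaining cases.

\medskip\noindent\textbf{IV: The term $N^{-1/2}$ for $m=1$.}
By Step I we may assume that $N$ is large. Here $T_1(\hat\rho_1)=\theta+\xi$, where $\xi$ is the mean of $s$ uniform variables on $[0,1]$. Put $g=a\min\{1,(T_1(\hat\rho_1)-3/4)_+\}$. By symmetry, $\Pb(g=0)\ge1/8$ and $\E g\ge a/8$. By \eqref{eq:mono}, $\cR(0)+a/4\le\cR(g)\le\cR(a)$. So there is a constant $v\in[a/(8C_2),a]$ with $\cR(v)=\cR(g)-N^{-1/2}$.

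Take $\F=\{ge_1,ve_1\}$. The variables $U^i_{ge_1}-U^i_{ve_1}$ are i.i.d.\ and bounded, with mean $N^{-1/2}$. They are at most $-2v$ with probability at least $1/8$, so their variance is at least $v^2/2$. By the Berry--Esseen theorem their sum is negative with probability $\gtrsim1$. On that event ERM selects $g$, whose excess risk is $N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $1/h$ be a positive integer and put $H=\{0,h,\dots,1-h\}$. Let $v_0=-(b_0+1)e_1$, and let $V$ be either $\{v_0\}$ or $v_0+H^d$. For a bit array $\beta\in\{0,1\}^{H^m\times V}$, let $\mu_\beta$ be uniform on the tasks
\[
\rho_0^{\theta,\beta}=\frac1{|V|}\sum_{v\in V}\delta_{v+\beta_{\theta,v}he_1/2},\qquad
\rho_1^\theta=\frac1m\sum_{i=1}^m\delta_{(4i+\theta_i)e_1},\qquad\theta\in H^m.
\]
The task is a $2$-Lipschitz function of $\theta$ for the maximum norm. Hence Assumptions \ref{ass:task} and \ref{ass:moment} hold.

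Let $E_\theta$ be the set of probability measures on $\operatorname{supp}\rho_1^\theta$ that give mass at least $1/(2m)$ to every atom. Put $\eps=h/(2m)$, and let $\F$ consist of the predictors
\[
g_\beta(\hat\tau,x)=a\max_{\theta,v}\Big(\eps-\dist(\hat\rho_1,E_\theta)-\big|x-v-(1-\beta_{\theta,v})he_1/2\big|\Big)_+ .
\]
A target prompt from $\theta'\ne\theta$ is at distance at least $h/\sqrt{2m}\ge\eps$ from $E_\theta$. Distinct possible queries are at distance at least $h/2\ge\eps$. So $g_\beta=0$ almost surely under $\mu_\beta$. On the other hand, suppose that the task and the query have indices $(\theta,v)$, that $\hat\rho_1\in E_\theta$, and that $\beta'_{\theta,v}\ne\beta_{\theta,v}$. Then $g_{\beta'}=a\eps$. The event $\hat\rho_1\in E_\theta$ has the same probability as $E_1$ above. By \eqref{eq:mono}, the excess risk of $g_{\beta'}$ under $\mu_\beta$ is therefore at least $ch$ times the fraction of bits on which $\beta$ and $\beta'$ differ.

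Draw $\beta$ uniformly. Given the indices $(\theta,v)$ of all observed source points, the data depend only on the corresponding bits. If $V=\{v_0\}$, these are at most $N$ of the $h^{-m}$ bits. Otherwise they are at most $N(n+s)$ of the $h^{-(m+d)}$ bits. Choose $1/h=\lceil(2N)^{1/m}\rceil$ in the first case and $1/h=\lceil(2N(n+s))^{1/(m+d)}\rceil$ in the second. At least half of the bits then remain uniform given the data, so every rule errs on at least a quarter of all bits on average. Taking the case with the larger $h$ proves the theorem.
\end{proof}

\section{Proof for the minimum-distance rule}\label{sec:md}

The prompts fill a space of dimension $2sd$. The admissible task distributions, however, have metric entropy about $\eps^{-m}\sigma^{-d}$ after smoothing at scale $\sigma$, whatever $s$ is. We therefore estimate the task distribution, with a few test functions at each scale. The smoothing is provided by the following lemma. Here $\clip$ denotes coordinatewise truncation to $[-\eps^{-2},\eps^{-2}]$.

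\begin{lem}[Smoothing of finite rank]\label{lem:smooth}
Let $\eps=2^{-J}$ and $2\le j\le J$. There is a Markov kernel $\Pi_j$ on $\R^d$ such that:
\begin{enumerate}
\item[(i)] $\int|z-\clip x|^2\,\Pi_j(x,dz)\lesssim4^{-j}(1+|x|^2)$;
\item[(ii)] $W_2(\rho\Pi_j,\rho'\Pi_j)\lesssim W_2(\rho,\rho')$;
\item[(iii)] $\{\rho\Pi_j:\rho\in\mathcal P_2(\R^d)\}$ has an $\eps$-net for $W_2$ of log-cardinality $O(2^{jd}\log^{d+1}(1/\eps))$.
\end{enumerate}
\end{lem}

\begin{lem}[Maximal inequality]\label{lem:max}
Let $\omega_1,\dots,\omega_P$ be independent. Let $\cT$ be a finite class of functions with $|h|\le F$ for $h\in\cT$, where $\E F(\omega_i)^{3/2}\le v^{3/2}$ for all $i$. Then
\[
\E\max_{h\in\cT}\Big|\frac1P\sum_i\big(h(\omega_i)-\E h(\omega_i)\big)\Big|\lesssim v\Big(\frac{\log(2|\cT|)}P\Big)^{1/3}.
\]
\end{lem}

Both lemmas are proved in Appendix \ref{app:md}.

\begin{proof}[Proof of Theorem \ref{thm:md}]
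Each task supplies $n+s$ points from each marginal. From these we form
\[
B=\min\big\{\lfloor(n+s)/(s+2)\rfloor,\ N^{\bar d}\big\}\ge1
\]
disjoint episodes per task. Put $P=NB$, and let $\widehat\E$ denote the average over all $P$ episodes. Let $\eps=2^{-J}$ be the smallest power of two that is at least $P^{-1/(m+\bar d)}\log(eP)$. Then $J\lesssim\log(eN)$ and
\begin{equation}\label{eq:eps}
\eps\lesssim\log(eN)\big[N^{-1/m}+(N(1+n/s))^{-1/(m+\bar d)}\big].
\end{equation}
Since $\cE$ is bounded on $\F$, we may assume $J\ge2$.

Let $\mathfrak M$ be the set of all task distributions that satisfy Assumptions \ref{ass:task} and \ref{ass:moment}, with the given constants, for some task set. Write $\E_\tau$ for the expectation over an episode from the task $\tau$, and $\E_\nu=\int\E_\tau\,\nu(d\tau)$.

\medskip\noindent\textbf{I: Decomposition by scales.}
View an episode as a list of $2s+3$ points. Let $\|\omega\|^2$ be the sum of their squared norms, with weight $1/s$ on each of the $2s$ prompt points. Assumption \ref{ass:moment} gives $\E_\tau\|\omega\|^3\lesssim1$, and \eqref{eq:lip} gives
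\begin{equation}\label{eq:lip2}
|\ell_\G(\omega_1)-\ell_\G(\omega_2)|\lesssim(1+\|\omega_1\|)\,\|\omega_1-\omega_2\|.
\end{equation}
Let $\ell^{(j)}_\G(\omega)$ be the mean of $\ell_\G$ after $\Pi_j$ is applied independently to each point of $\omega$. Put $h_{\G,2}=\ell^{(2)}_\G$ and $h_{\G,j}=\ell^{(j)}_\G-\ell^{(j-1)}_\G$ for $3\le j\le J$. Compare each $\ell^{(j)}_\G(\omega)$ with $\ell_\G(\clip\omega)$, using \eqref{eq:lip2} and Lemma \ref{lem:smooth}(i). This gives
\begin{equation}\label{eq:envelope}
|h_{\G,j}(\omega)|\lesssim2^{-j}(1+\|\omega\|)^2 .
\end{equation}
Each marginal satisfies $\int|x-\clip x|^2d\rho\le\widetilde M\eps^2$. So the same comparison gives $|\E_\tau\ell_\G-\E_\tau\ell^{(J)}_\G|\lesssim\eps$. With $d_j(\nu,\nu')=\sup_\G|\E_\nu h_{\G,j}-\E_{\nu'}h_{\G,j}|$, we obtain
\begin{equation}\label{eq:scales}
\sup_\G|\E_\nu\ell_\G-\E_{\nu'}\ell_\G|\le C\eps+\sum_{j=2}^Jd_j(\nu,\nu'),\qquad\nu,\nu'\in\mathfrak M.
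\end{equation}

\medskip\noindent\textbf{II: Test functions.}
By \eqref{eq:lip2} and pointwise optimal coupling, $\Phi_\G(\tau)=\E_\tau\ell_\G$ is bounded and Lipschitz on any set of tasks with bounded second moments. The constants are uniform in $\G$ and $s$. Writing $\tau\Pi_j=(\rho_0\Pi_j,\rho_1\Pi_j)$, we have
\[
\E_\tau h_{\G,j}=\Phi_\G(\tau\Pi_j)-\Phi_\G(\tau\Pi_{j-1}),
\]
where the second term is absent if $j=2$. Consider tasks with third moments at most $\widetilde M$. By Lemma \ref{lem:smooth}(i) and (ii), the map $\tau\mapsto\E_\tau h_{\G,j}$ is bounded and Lipschitz on them. By Lemma \ref{lem:smooth}(iii), there is a list of such tasks, of log-cardinality $O(2^{jd}\log^{d+1}(1/\eps))$, such that replacing any task by a suitable listed one changes every $\E_\tau h_{\G,j}$ by $O(\eps)$.

Given $\nu\in\mathfrak M$, move its mass to an $\eps$-net of its task set, which has at most $A\eps^{-m}$ elements. Replace each element by a listed task, and round the weight vector to accuracy $\eps$ in $\ell^1$. Each step costs $O(\eps)$ in $d_j$. Hence $\mathfrak M$ has an $O(\eps)$-net for $d_j$ of log-cardinality $O(\eps^{-m}2^{jd}\log^{d+1}(1/\eps))$.

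For each pair of net elements choose one $h_{\G,j}$ that attains their distance $d_j$ within $\eps$. Call the resulting set $\cT_j$. By the triangle inequality, for all $\nu,\nu'\in\mathfrak M$,
\begin{equation}\label{eq:tests}
d_j(\nu,\nu')\le C\eps+\max_{h\in\cT_j}|\E_\nu h-\E_{\nu'}h|,\qquad
\log(2|\cT_j|)\lesssim\eps^{-m}2^{jd}\log^{d+1}(eP).
\end{equation}
These sets depend neither on $\mu$ nor on the data.

\medskip\noindent\textbf{III: The rule and its error.}
Define
\[
\Xi(\nu)=\sum_{j=2}^J\max_{h\in\cT_j}|\E_\nu h-\widehat\E h|.
\]
Choose $\hat\nu\in\mathfrak M$ that minimizes $\Xi$ within $\eps$. Then choose $\widehat\G\in\F$ that minimizes $\E_{\hat\nu}\ell_\G$ within $\eps$. The criterion $\Xi$ depends on $\nu$ only through a bounded finite-dimensional vector. So $\hat\nu$ can be taken from a fixed finite set, and the rule is measurable. By \eqref{eq:scales} and \eqref{eq:tests},
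\begin{equation}\label{eq:oracle}
\cE(\widehat\G)\le\eps+2\sup_\G|\E_{\hat\nu}\ell_\G-\E_\mu\ell_\G|\lesssim J\eps+\Xi(\hat\nu)+\Xi(\mu)\lesssim J\eps+\Xi(\mu).
\end{equation}

To bound $\Xi(\mu)$, insert $\frac1N\sum_i\E_{\tau^i}h$ between $\E_\mu h$ and $\widehat\E h$. The maps $\tau\mapsto\E_\tau h$ are bounded and Lipschitz. Symmetrization and Lemma \ref{lem:chain}, applied with nets of $\M$ as in \eqref{eq:between}, give
\[
\E\max_{h\in\cT_j}\Big|\E_\mu h-\frac1N\sum_i\E_{\tau^i}h\Big|\lesssim N^{-1/\max\{m,2\}}\log(eN).
\]
Given the tasks, the $P$ episodes are independent. Lemma \ref{lem:max}, together with \eqref{eq:envelope} and \eqref{eq:tests}, gives
\[
\E\max_{h\in\cT_j}\Big|\frac1N\sum_i\E_{\tau^i}h-\widehat\E h\Big|\lesssim\Big(\frac{2^{j(d-3)}\eps^{-m}\log^{d+1}(eP)}P\Big)^{1/3}\le\eps .
\]
The last step uses $2^{j(d-3)}\le\eps^{3-\bar d}$ and the choice of $\eps$. Summing over $j$ and using \eqref{eq:oracle} and \eqref{eq:eps} proves the theorem.
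\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case rate of ERM in the nonparametric model of \cite{cole}, and shown that another learning rule avoids its prompt term. Some gaps remain. For ERM there are logarithmic gaps when $m=2$ or $m=d=1$, and for $\log N\gg s^2$ the exponents $1/(2sd+m+d)$ and $1/(2sd)$ give different rates. The lower bounds require $s\ge m$. For $m\ge2$ and $d\ge3$, Theorems \ref{thm:md} and \ref{thm:minimax} differ by a factor of up to $s^{1/(m+d)}\log^2(eN)$, and we do not claim that they match in the other dimensions.

The lower bounds concern the worst class allowed by Assumption \ref{ass:class}, so a particular transformer class may do better. Theorem \ref{thm:minimax} uses task sets that are not smooth manifolds. Finally, we give no efficient algorithm for the minimum-distance rule. It would be useful to know whether a practical training method attains its rate.

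\begin{thebibliography}{99}\small
\bibitem{boissard} E.~Boissard and T.~Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 2014.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{clemencon} S.~Cl\'emen\c con, G.~Lugosi and N.~Vayatis. Ranking and empirical minimization of $U$-statistics. \emph{Ann. Statist.} 36, 2008.
\bibitem{cole} F.~Cole, D.~Wang, Y.~Chen, Y.~Lu and R.~Lai. In-context operator learning on the space of probability measures. arXiv:2601.09979, 2026.
\bibitem{dereich} S.~Dereich, M.~Scheutzow and R.~Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{dgl} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
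\bibitem{dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40, 1969.
\bibitem{fournier} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{graf} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{huang} H.~Huang and R.~Lai. Unsupervised solution operator learning for mean-field games via sampling-invariant parametrizations. Preprint, 2024.
\bibitem{hutter} J.-C. H\"utter and P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.} 49, 2021.
\bibitem{liu} C.~Liu, C.~Xie, F.~Tan, Y.~Zeng and L.~Zhu. A unified framework for in-context learning with causal and masked language models. arXiv:2607.04081, 2026.
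\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, 2016.
\bibitem{mpr} A.~Maurer, M.~Pontil and B.~Romera-Paredes. The benefit of multitask representation learning. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{mroueh} Y.~Mroueh. Towards a statistical theory of learning to learn in-context with transformers. \emph{NeurIPS Workshop on Optimal Transport and Machine Learning}, 2023.
\bibitem{saito} T.~Saito and Y.~Nakano. Solving Monge problem by Hilbert space embeddings of probability measures. arXiv:2412.03478, 2024.
\bibitem{shi} Z.~Shi, R.~Lai, A.~Cloninger and W.~Liao. Transformers as cross-task learners: shared structure drives sample efficiency in in-context learning. arXiv:2609.29060, 2026.
\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{wakayama} T.~Wakayama and T.~Suzuki. In-context learning is provably Bayesian inference: a generalization theory for meta-learning. arXiv:2510.10981, 2025.
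\bibitem{weed} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.
\bibitem{yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

We use three published facts. Put $\gamma=2/\max\{d,5\}$.
\begin{itemize}
\item[(F1)] If a probability measure on $\R^d$ is carried by a set of diameter $\Delta$, its expected squared $W_2$ distance to the empirical measure of $r$ samples is at most $C_d\Delta^2r^{-\gamma}$. This is \cite[Theorem 1]{fournier}, after embedding $\R^d$ in $\R^5$ if $d<5$.
\item[(F2)] Finite measures of equal mass satisfy $W_2^2(\nu,\nu')\le2\int|x|^2\,d|\nu-\nu'|$ \cite[Theorem 6.15]{villani}.
\item[(F3)] If $\int|x|^3d\rho\le\widetilde M$, then for every integer $V\ge1$ there is a set $\cS$ of at most $V$ points with $\int\dist(x,\cS)^2d\rho\le C_{d,\widetilde M}V^{-2/d}$. This is Pierce's lemma \cite[Section 6]{graf}.
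\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:prompt}]
We first prove the following claim. For $1\le t\le s$ there is a set $\cC$ with
\begin{equation}\label{eq:claim}
\log|\cC|\le C_1t,\qquad\E\dist(\hat\rho,\cC)^2\lesssim s^{-2/d}\kappa_d(s/t)^2 .
\end{equation}

\medskip\noindent\textbf{Construction.}
Put $p_l=\rho(S_l)$, so that $\sum_l8^lp_l\le\bar M:=1+8\widetilde M$. Define
\[
l_*=\lfloor\log_8(s/t)\rfloor,\qquad a_l=t\,2^{-|l-l_*|/20},\qquad u_l=\big\lceil8e^2\bar M\,t\,8^{|l-l_*|}\big\rceil\ge e^2sp_l.
\]
Divide $S_l$ into at most $\max\{1,a_l\}$ cells of diameter $O(2^l\max\{1,a_l\}^{-1/d})$. Call shell $l$ \emph{active} if $a_l\ge1$. The active indices form an interval containing $l_*$. Let the \emph{core} $S_\circ$ be the union of the shells below this interval. An active shell is \emph{overfull} if it contains more than $u_l$ samples. A cell is \emph{recorded} if its shell is active and not overfull.

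Write $\rho_Q=\rho(\cdot\mid Q)$, with $\rho_Q=\delta_0$ if $\rho(Q)=0$. We approximate $\hat\rho$ by
\[
\nu=\sum_{Q\text{ recorded}}\hat\rho(Q)\rho_Q+\Big(1-\sum_{Q\text{ recorded}}\hat\rho(Q)\Big)\rho_{S_\circ},
\]
and let $\cC$ be the set of possible values of $\nu$.

The measure $\nu$ is determined by the counts in the active shells, where those of an overfull shell are set to zero. In shell $l$ there are at most
\[
\binom{u_l+\lfloor a_l\rfloor}{\lfloor a_l\rfloor}\le\big(e(1+2u_l/a_l)\big)^{a_l}
\]
such count vectors. Hence $\log|\cC|\lesssim\sum_la_l(1+|l-l_*|)\lesssim t$.

\medskip\noindent\textbf{Transport cost.}
Let $\tilde\rho=\sum_Q\hat\rho(Q)\rho_Q$, where the sum runs over all cells. We move $\hat\rho$ to $\tilde\rho$ cell by cell. Given the count $s_Q$ of a cell, its samples are i.i.d.\ from $\rho_Q$. By (F1), the cell costs $O(\operatorname{diam}(Q)^2s_Q^{1-\gamma}/s)$ in conditional expectation. For $l\le l_*$ we sum these costs by H\"older's and Jensen's inequalities, and use $\gamma\le2/d$. For $l>l_*$ we use only the diameters. The result is $\E W_2^2(\hat\rho,\tilde\rho)\lesssim\mathrm I+\mathrm{II}$, where
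\[
\mathrm I=s^{-\gamma}\sum_{l\le l_*}4^la_l^{\gamma-2/d}p_l^{1-\gamma},\qquad
\mathrm{II}=\sum_{l>l_*}4^lp_la_l^{-2/d}.
\]

Three more moves take $\tilde\rho$ to $\nu$.
\begin{itemize}
\item Move the mass of each inactive shell with $l>l_*$ to a multiple of $\rho_{S_\circ}$. This costs $O(4^lp_l)$ in expectation. Since $a_l<1$, the total is $O(\mathrm{II})$.
\item Do the same for each overfull shell. We have
\[
\E\big[\hat\rho(S_l)\mathbf 1\{s\hat\rho(S_l)>u_l\}\big]=p_l\,\Pb\big(\mathrm{Bin}(s-1,p_l)\ge u_l\big)\le p_l(esp_l/u_l)^{u_l}\le p_le^{-u_l}.
\]
The total expected cost is thus $\lesssim\sum_l2^{-l}e^{-u_l}\lesssim(t/s)^{1/3}e^{-t}$.
\item Move the core part $\sum_{S_l\subset S_\circ}\hat\rho(S_l)\rho_{S_l}$ to $\hat\rho(S_\circ)\rho_{S_\circ}$. There is nothing to do if $\rho(S_\circ)=0$. Otherwise, by (F2), the cost is at most
\[
2\sum_{S_l\subset S_\circ}4^l\big|\hat\rho(S_l)-p_l\,\hat\rho(S_\circ)/\rho(S_\circ)\big|.
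\]
Given the count of the core, the count of $S_l$ is binomial. So each absolute value has mean at most $\min\{2p_l,\sqrt{p_l/s}\}\le2p_l^{1-\gamma}s^{-\gamma}$. Since $a_l<1$ in the core, the total is $O(\mathrm I)$.
\end{itemize}

It remains to estimate the two sums. First,
\[
\mathrm{II}\lesssim t^{-2/d}\sum_{l>l_*}2^{-l}2^{(l-l_*)/10}\lesssim(t/s)^{1/3}t^{-2/d}=s^{-2/d}(s/t)^{2/d-1/3}\le s^{-2/d}\kappa_d(s/t)^2 .
\]
The same bound covers the overfull shells, because $e^{-t}\lesssim t^{-2/d}$. For the other sum,
\begin{align*}
d\ge7:\quad&\mathrm I\lesssim s^{-2/d}\sum_l2^{-l(1-6/d)}\lesssim s^{-2/d},\\
d=6:\quad&\mathrm I=s^{-1/3}\sum_{l\le l_*}(8^lp_l)^{2/3}\lesssim s^{-1/3}(1+l_*)^{1/3},\\
d\le5:\quad&\mathrm I\lesssim s^{-2/5}t^{2/5-2/d}\sum_{l\le l_*}2^{l/5}2^{(l_*-l)/10}\lesssim(t/s)^{1/3}t^{-2/d}.
\end{align*}
This proves \eqref{eq:claim}. We may take $C_1\ge2$.

\medskip\noindent\textbf{Conclusion.}
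If $u\le2s$, use \eqref{eq:claim} with $t=\max\{1,u/C_1\}$. Then $t\le s$, $t\asymp1+u$, $|\cC|\le e^{C_1+u}$ and $e^{-u/(sd)}\ge e^{-2}$, so the lemma follows.

If $u>2s$, put $V=\lfloor se^{u/s}/(2e)\rfloor\ge s$, and move each sample to its nearest point in the set from (F3). There are at most $\binom{V+s-1}s\le(2eV/s)^s\le e^u$ resulting measures. The expected squared error is $O(V^{-2/d})=O(s^{-2/d}e^{-2u/(sd)})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:joint}]
Put $(K',D)=(K,m)$ in case (i) and $(K',D)=(K/R^d,m+d)$ in case (ii). Let $\eps=q_D(K')$ and $u=\log(K'\eps^D)\ge0$. We first show that
\begin{equation}\label{eq:budget}
s^{-1/d}\kappa_d\Big(1+\frac s{1+u}\Big)e^{-u/(2sd)}\lesssim\Psi_D(K')\le\eps .
\end{equation}
Let $\eta=2sd/(2sd+D)$, so that $\eta\ge1/(1+D)$ and $s^{1-\eta}\lesssim1$. Since $\kappa_d\ge1$, we have $e^u\ge s^{-D/d}(K')^{\eta}$. Hence $e^{-u/(2sd)}\lesssim(K')^{-1/(2sd+D)}$, which proves \eqref{eq:budget} for $d\ge7$.

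For $d\le6$ we also need $1+u\gtrsim t:=\log(e+K's^{-D/6})$. In these dimensions $s^{-1/d}\kappa_d(1+s/t)\ge s^{-1/6}/t$. So for $t\ge2$,
\[
e^u\ge(K')^\eta s^{-D/6}t^{-D}\gtrsim(K's^{-D/6})^\eta\,t^{-D}\gtrsim e^{\eta t}t^{-D}.
\]
Together with $u\ge0$, this gives $1+u\gtrsim t$ for all $t$, and \eqref{eq:budget} follows.

Let $C_0$ be a large constant. If $C_0\eps>1$, any singleton $\cC$ will do, because $\varrho\le2$. Otherwise take a $C_0\eps$-net of $\M$ from Assumption \ref{ass:task}. For each center $\tau'$, apply Lemma \ref{lem:prompt} with $u/2$ to both marginals. By \eqref{eq:budget}, the product set $\cC_{\tau'}$ has at most $Ce^u$ elements and satisfies $\E\dist(\hat\tau',\cC_{\tau'})^2\lesssim\eps^2$. If $W(\tau,\tau')\le C_0\eps$, coupling the samples optimally gives $\E W(\hat\tau,\hat\tau')^2\le(C_0\eps)^2$. Hence $\E[\dist(\hat\tau,\cC_{\tau'})^2\mid\tau]\lesssim\eps^2$.

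In case (i) take $\cC=\bigcup_{\tau'}\{\tau'\}\times\cC_{\tau'}$. In case (ii) take the product of $\bigcup_{\tau'}\cC_{\tau'}$ with a $C_0\eps$-net of $\{|x|\le R\}$ of size at most $(3R/(C_0\eps))^d$. In both cases $|\cC|\le CC_0^{-D}K$, with $C$ independent of $C_0$. This is at most $K$ for large $C_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Functions in $\BL$ are $1$-Lipschitz for the metric $\varrho$. Fix nearest-point maps $\pi_j$ onto $\cC_j$. Put $z_i^J=\pi_Jz_i$ and $z_i^{j-1}=\pi_{j-1}z_i^j$. Then
\[
\varrho(z_i^j,z_i^{j-1})\le\varrho(z_i,z_i^j)+\delta_{i,j-1},\qquad
\varrho(z_i,z_i^{j-1})\le2\varrho(z_i,z_i^j)+\delta_{i,j-1}.
\]
By downward induction, both left sides are at most $\sum_{r=j-1}^J2^{r-j+1}\delta_{ir}$. Write
\[
f(z_i)=f(z_i^0)+\sum_{j=1}^J\big(f(z_i^j)-f(z_i^{j-1})\big)+\big(f(z_i)-f(z_i^J)\big).
\]
Since $|\cC_0|=1$, the first and last terms give the first and last terms of the bound. For the $j$th increment, group the indices by the value $z=z_i^j$. Its contribution is at most
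\[
\sum_{z\in\cC_j}\varrho(z,\pi_{j-1}z)\,\E\Big|\sum_{i:z_i^j=z}\zeta_iw_i\Big|
\le4^j\Big(\sum_iw_i^2\varrho(z_i^j,z_i^{j-1})^2\Big)^{1/2}
\le4^j\sum_{r=j-1}^J2^{r-j+1}\Big(\sum_iw_i^2\delta_{ir}^2\Big)^{1/2}.
\]
Summing over $j$ and using $\sum_{j\le r+1}4^j2^{r-j+1}\le8\cdot4^r$ finishes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:md}}\label{app:md}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Put $\sigma=2^{-j}\le1/4$ and $R=\eps^{-2}$. We define the kernel on $\R$ and apply it independently to each coordinate. Given $w\in\R$, let $u=\sigma^{-1}\operatorname{arsinh}(\clip w)$, and write $u=i+b$ with $i\in\mathbb Z$ and $0\le b<1$. Choose $i$ with probability $1-b$ and $i+1$ with probability $b$. Add an independent variable with density $f(z)=\frac12e^{-|z|}$, and call the result $U$. The output is $\sinh(\sigma U)$.

(i) The inequality $\cosh z\le e^{|z-z'|}\cosh z'$ gives
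\[
|\sinh(\sigma U)-\clip w|\le\sigma|U-u|\,e^{\sigma|U-u|}\sqrt{1+w^2}.
\]
The variable $|U-u|$ is at most $1$ plus a standard exponential variable. Since $2\sigma\le1/2$, part (i) follows.

(ii) Let $F_u$ and $f_u$ be the distribution function and the density of $U$. For $i<u<i+1$,
\[
|\partial_uF_u(z)|=\int_{z-i-1}^{z-i}f\le e\min\{f(z-i),f(z-i-1)\}\le ef_u(z).
\]
Let $U_u=F_u^{-1}(\xi)$, with one uniform variable $\xi$ for all $u$. Then $u\mapsto U_u$ is continuous, and it is $e$-Lipschitz by the implicit function theorem. Since $|du/dw|\le1/(\sigma\cosh(\sigma u))$, for almost every $w$ we have
\[
\Big|\frac d{dw}\sinh(\sigma U_u)\Big|\le e\,\frac{\cosh(\sigma U_u)}{\cosh(\sigma u)}\le e^{1+\sigma|U_u-u|}.
\]
The right side has bounded $L^2$ norm. By Minkowski's inequality, the coupled outputs for $w$ and $w'$ differ by $O(|w-w'|)$ in $L^2$. Apply this in each coordinate, and integrate over an optimal coupling of $\rho$ and $\rho'$.

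(iii) The rounded integer vector takes $V\lesssim2^{jd}\log^d(1/\eps)$ values. So every $\rho\Pi_j$ is a mixture of the same $V$ measures, each with second moment $O(R^2)$. By (F2), two such mixtures are within $\eps$ in $W_2$ if their weights are within $c\eps^2/R^2$ in $\ell^1$. The simplex has a net of this accuracy with log-cardinality $O(V\log(1/\eps))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Put $H=\log(2|\cT|)$ and $T=v(P/H)^{2/3}$. The parts $h\mathbf 1\{F>T\}$ contribute at most $2v^{3/2}T^{-1/2}$. The parts $h\mathbf 1\{F\le T\}$ are bounded by $T$ and have second moments at most $v^{3/2}T^{1/2}$. By Bernstein's inequality and a union bound \cite[Chapter 2]{blm}, they contribute at most
\[
C\big(v^{3/2}T^{1/2}H/P\big)^{1/2}+CTH/P.
\]
Each of these three terms has order $v(H/P)^{1/3}$.
\end{proof}

\end{document}
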